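# A short proof for nearest neighbor regression after dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the regression of a square integrable response on a predictor $X\in\mathbb R^p$ depends only on $\Lambda X$, where the matrix $\Lambda$ has rank $d$. Cadre and Dong studied the $k$-nearest neighbor estimate obtained when $\Lambda$ is estimated on a separate sample. They gave a consistency theorem and, for a bounded predictor, a Lipschitz regression function and $d\ge3$, a risk bound with the $d$-dimensional rate. We derive both theorems from one counting lemma, a pointwise form of Stone's lemma, which we prove in full. Integrating it against the law of $X$ bounds the variance, and integrating it against Lebesgue measure on the range of $\Lambda$ bounds the bias. The argument allows ties and unbounded responses. It also covers $d=2$ and removes from the risk bound the probability of overestimating the rank.

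**Keywords:** dimension reduction, central mean subspace, nearest neighbor method, Stone's lemma.

## 1. Introduction

Nonparametric estimates of the regression of a real response $Y$ on a predictor $X\in\mathbb R^p$ converge slowly when $p$ is large. Sufficient dimension reduction addresses this by looking for a $p\times p$ matrix $\Lambda$ of small rank $d$ such that
$$\mathbb E[Y|X]=\mathbb E[Y|\Lambda X].\tag{1.1}$$
The rows of such a matrix span a mean dimension-reduction subspace in the sense of Cook and Li [4]. Methods for estimating it include those of Li [10] and Xia et al. [14]. Once an estimate $\hat\Lambda$ is available, one regresses $Y$ on $\hat\Lambda X$ and hopes for a rate governed by $d$.

Cadre and Dong [3] justified this for the $k$-nearest neighbor (NN) estimate $\hat r$, with $\hat\Lambda$ and $\hat r$ computed on two independent samples of size $n$. Their Theorem 2.1 states consistency. Their Theorem 2.2 states that
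$$\mathbb E\big(\hat r(\hat\Lambda X)-\mathbb E[Y|X]\big)^2\le \frac Ck+C\Big(\frac kn\Big)^{2/d}+C\,\mathbb E\|\hat\Lambda-\Lambda\|^2+\mathbb P(\operatorname{rank}\hat\Lambda>d)\tag{1.2}$$
if $X$ and $\mathbb E[Y^2|\Lambda X]$ are bounded, the regression function is Lipschitz and $d\ge 3$. Klock, Lanteri and Vigogna [9, Theorem 10] later proved a related bound, with a logarithmic factor, for orthogonal projections of sub-Gaussian predictors. Forzani, Rodriguez and Sued [6] treat kernel estimates.

The proofs in [3] are written out for $|Y|\le1$. Consistency rests on three lemmas, one of which invokes Stone's lemma [13]. The rate follows the scheme of Györfi et al. [7, Chapter 6]: cover the support by small balls, integrate a tail bound for the first NN distance, and reach $k$ neighbors by cutting the sample into $k$ blocks. The events on which $\hat\Lambda$ has too large a rank or norm are handled separately. The proof in [9] likewise relies on a separate moment bound for NN distances. Packing arguments offer another route to such bounds (Liitiäinen et al. [11], Biau and Devroye [2, Chapter 2]). Whichever route is taken for the bias, the variance term in (1.2) still calls for an inequality of Stone's type when $Y$ is unbounded (Remark 2.4).

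In this paper we show that the count behind Stone's inequality already controls the bias. It implies that *any* fixed point of $\mathbb R^p$ lies in the open $k$-NN ball of the query with probability $O(k/n)$, whatever the law of the data. We apply this to the data $\hat\Lambda X_i$, but at points of the range of the *true* matrix $\Lambda$. It follows that the NN ball meets this subspace in a set of expected $d$-dimensional volume $O(k/n)$ within any fixed bounded region, and this gives the rate. The covering or packing lemma, the tail integral, the blocks and the exceptional events all disappear. Nor do we need to compare with the neighbors that $\Lambda$ would have selected.

The count itself is classical. The cones and the exchange of variables are due to Stone [13], and a population version is in Devroye and Györfi [5]. In the absence of ties, our Lemma 3.1 is the Euclidean bound on the neighbor-selection density of Györfi, Pestov, Walk and Weiss [8]. The bounded overlap of NN balls is familiar in computational geometry (Miller et al. [12]), and an integrated form appears in Basdevant et al. [1, Lemma 22]. What we add is the integration over the true subspace, which lets this one lemma carry both theorems of [3].

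Section 2 defines the estimator and states the results. The proofs occupy Sections 3 and 4, and use no result from the nearest neighbor literature.

## 2. Regression estimation in the reduced space

### 2.1. The estimator

The dimension $p$ is fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Schur (Frobenius) norm of a matrix.

**Basic assumption.** There are a $p\times p$ matrix $\Lambda$, of rank $d$, and a Borel function $r:\mathbb R^p\to\mathbb R$ such that $\mathbb E[Y|X]=r(\Lambda X)$.

Let $(X,Y),(X_1,Y_1),\dots,(X_{2n},Y_{2n})$ be i.i.d. The $p\times p$ matrix $\hat\Lambda$ is any measurable function of the first half of the sample, $\mathcal S=((X_i,Y_i))_{i\le n}$. For $i\in I=\{n+1,\dots,2n\}$, put $\hat X_i=\hat\Lambda X_i$.

Let $1\le k\le n$ and $x\in\mathbb R^p$. Order the pairs $(\|\hat X_i-x\|,i)$, $i\in I$, lexicographically, so that ties go to the smaller index as in [3]. Set $W_i(x)=1/k$ for the first $k$ pairs and $W_i(x)=0$ for the others. The estimate is
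$$\hat r(x)=\sum_{i\in I}W_i(x)Y_i .$$

### 2.2. Behavior of $\hat r$

The first statement is Theorem 2.1 of [3].

**Theorem 2.1.** *Let $\mathbb EY^2<\infty$. If $k\to\infty$, $k/n\to0$ and $\hat\Lambda\to\Lambda$ in probability, then $\hat r(\hat\Lambda X)\to\mathbb E[Y|X]$ in $\mathbb L^2$.*

By compactness, the unit sphere of $\mathbb R^p$ has a finite partition into sets of diameter less than $1$. Fix one, and let $\gamma-1$ be the number of its sets. Thus $\gamma$ depends only on $p$. Put $\sigma^2=\mathbb E(Y-\mathbb E[Y|X])^2$.

**Theorem 2.2.** *Let $\mathbb EY^2<\infty$ and $\|X\|\le R$ almost surely. If $r$ is $L$-Lipschitz and $d\ge2$, then for all $1\le k\le n$,*
$$\mathbb E\big(\hat r(\hat\Lambda X)-\mathbb E[Y|X]\big)^2\le\frac{\gamma\sigma^2}{k}+18L^2R^2\left[\|\Lambda\|^2\Big(\frac{\gamma k}{n}\Big)^{2/d}+\mathbb E\|\hat\Lambda-\Lambda\|^2\right].$$

**Remark 2.3.** Boundedness of $\mathbb E[Y^2|\Lambda X]$ implies $\mathbb EY^2<\infty$. Hence Theorem 2.2 gives (1.2) under the hypotheses of [3], and shows that its last term can be dropped. With $k=\lceil n^{2/(d+2)}\rceil$, the bound is of order $n^{-2/(d+2)}+\mathbb E\|\hat\Lambda-\Lambda\|^2$.

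**Remark 2.4.** The statement (1.2) contains a form of Stone's inequality, so the use of cones below is no detour. Take $p=6$ and $X=(0,U)$, with $U$ bounded in $\mathbb R^3$. Let $Y=\xi\sqrt{f(U)}$, where $\xi$ is an independent fair sign, $f\ge0$ and $\mathbb Ef(U)<\infty$. Put $\Lambda(t,u)=(t,0)$ and $\hat\Lambda(t,u)=(t+u/n,0)$. Both matrices have rank 3, and the hypotheses of (1.2) hold with $r=0$. The risk equals $k^{-1}\mathbb E\sum_iW_if(U_i)$, where the $W_i$ are the ordinary NN weights of $U$. For $k\le n^{2/5}$, (1.2) therefore says that $\mathbb E\sum_iW_if(U_i)$ stays bounded in $n$, for every such $f$.

## 3. Proof of Theorem 2.1

### 3.1. Preliminaries

This subsection serves both theorems. Write
$$\hat X=\hat\Lambda X,\qquad \tilde X=\Lambda X,\qquad \tilde X_i=\Lambda X_i,\qquad W_i=W_i(\hat X),$$
and let $\rho$ be the $k$-th smallest of the distances $\|\hat X_i-\hat X\|$. All indices range over $I$. We write $\mathbb P_{\mathcal S}$ and $\mathbb E_{\mathcal S}$ for conditioning on $\mathcal S$. Under $\mathbb P_{\mathcal S}$, the vectors $\hat X$ and $\hat X_i$ are i.i.d.

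For $z\in\mathbb R^p$, let $A_i(z)$ be the event that $i$ would be selected if $\hat X_i$ were moved to $z$. That is, fewer than $k$ indices $j\ne i$ satisfy
$$(\|\hat X_j-\hat X\|,\,j)<(\|z-\hat X\|,\,i).$$

**Lemma 3.1.** *For every $z\in\mathbb R^p$, we have $\sum_i\mathbb P_{\mathcal S}(A_i(z))\le\gamma k$.*

*Proof.* Call $i$ *marked* if fewer than $k$ indices $j\ne i$ satisfy
$$(\|\hat X_j-\hat X_i\|,\,j)<(\|z-\hat X_i\|,\,i).\tag{3.1}$$
Exchanging $\hat X$ and $\hat X_i$ shows that $\mathbb P_{\mathcal S}(A_i(z))=\mathbb P_{\mathcal S}(i\text{ is marked})$. So it suffices to show that at most $\gamma k$ indices are marked.

The partition of the sphere divides $\mathbb R^p$ into $\gamma$ cells: the point $\{z\}$, and $\gamma-1$ cones with their apex $z$ removed. Two unit vectors at distance less than $1$ have inner product greater than $1/2$. Hence, if $u,v$ lie in the same cone and $\|v-z\|\le\|u-z\|$, then
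$$2\langle u-z,v-z\rangle>\|u-z\|\,\|v-z\|\ge\|v-z\|^2,$$
and therefore $\|v-u\|<\|z-u\|$.

Among the marked indices whose points lie in a given cell, let $i$ maximize $(\|\hat X_i-z\|,i)$. Every other such index $j$ satisfies (3.1). In a cone this is the inequality just proved, and in the cell $\{z\}$ both distances vanish and $j<i$. Since $i$ is marked, the cell holds at most $k$ marked indices. ∎

We use the lemma in two ways. First, if $\|z-\hat X\|<\rho$, then all $n$ events $A_i(z)$ occur. Thus
$$\mathbb P(\|z-\hat X\|<\rho)\le\frac{\gamma k}{n}\qquad\text{for every }z\in\mathbb R^p.\tag{3.2}$$
Second, $A_i(z)$ does not involve $X_i$, and $kW_i$ is its indicator evaluated at $z=\hat\Lambda X_i$. Let $\mu$ be the law of $X$. For any measurable $f\ge0$, which may depend on $\mathcal S$, Fubini's theorem gives Stone's inequality:
$$\mathbb E_{\mathcal S}\sum_iW_if(X_i)=\frac1k\int f(x)\sum_i\mathbb P_{\mathcal S}\big(A_i(\hat\Lambda x)\big)\,\mu(dx)\le\gamma\,\mathbb E_{\mathcal S}f(X).\tag{3.3}$$

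This settles the variance. For a Borel function $g$, put
$$B(g)=\sum_iW_i\big(g(\tilde X_i)-g(\tilde X)\big),$$
so that $\hat r(\hat X)-\mathbb E[Y|X]=\sum_iW_i(Y_i-r(\tilde X_i))+B(r)$. Given $\mathcal S$, $X$ and all the $X_i$, the weights and $B(r)$ are fixed. The residuals $Y_i-r(\tilde X_i)$ are then independent and centered, with variances $v(X_i)$, where $v(x)=\operatorname{Var}(Y|X=x)$. Since $W_i^2=W_i/k$ and $\mathbb Ev(X)=\sigma^2$, (3.3) yields
$$\mathbb E\big(\hat r(\hat X)-\mathbb E[Y|X]\big)^2=\frac1k\,\mathbb E\sum_iW_iv(X_i)+\mathbb EB(r)^2\le\frac{\gamma\sigma^2}{k}+\mathbb EB(r)^2.\tag{3.4}$$

### 3.2. Proof of Theorem 2.1

By (3.4), we must show that $\mathbb EB(r)^2\to0$. Note that $\hat X-\tilde X=(\hat\Lambda-\Lambda)X\to0$ in probability.

Given $\varepsilon>0$, choose a finite set $F\subset\mathbb R^p$ with $\mathbb P(\operatorname{dist}(\tilde X,F)>\varepsilon)\le\varepsilon$. Applying (3.2) at each point of $F$ gives
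$$\mathbb P(\rho>2\varepsilon)\le\varepsilon+\mathbb P(\|\hat X-\tilde X\|>\varepsilon)+|F|\,\frac{\gamma k}{n}.$$
As $\varepsilon$ is arbitrary, $\rho\to0$ in probability.

The map $g\mapsto B(g)$ is linear. By Jensen's inequality and (3.3), it satisfies $\mathbb EB(g)^2\le2(\gamma+1)\,\mathbb Eg(\tilde X)^2$ for all $n$. Bounded Lipschitz functions are dense in $\mathbb L^2$ of the law of $\tilde X$, which contains $r$. It therefore suffices to prove $\mathbb EB(g)^2\to0$ when $|g(x)-g(y)|\le c\,(1\wedge\|x-y\|)$ for some constant $c$.

In that case $|B(g)|\le c$. Whenever $W_i>0$, the triangle inequality gives
$$\|\tilde X_i-\tilde X\|\le\|\tilde X_i-\hat X_i\|+\rho+\|\hat X-\tilde X\|.$$
Using (3.3) with $f(x)=1\wedge\|(\hat\Lambda-\Lambda)x\|$, we obtain
$$\mathbb EB(g)^2\le c\,\mathbb E|B(g)|\le c^2\Big[\mathbb E(1\wedge\rho)+(\gamma+1)\,\mathbb E\big(1\wedge\|\hat X-\tilde X\|\big)\Big]\longrightarrow0.\qquad∎$$

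## 4. Proof of Theorem 2.2

Put $K=R\|\Lambda\|$ and $\eta=R\|\hat\Lambda-\Lambda\|$, and define
$$D=\max_{i:\,W_i>0}\|\tilde X_i-\tilde X\|,\qquad s=(D-3\eta)_+ .$$
Then $|B(r)|\le LD$ and $s\le D\le2K$. Replacing $\Lambda$ by $\hat\Lambda$ moves each point by at most $\eta$, so $D\le\rho+2\eta$.

Let $V$ be the range of $\Lambda$. It has dimension $d$ and contains $\tilde X$. If $z\in V$ and $\|z-\tilde X\|<s$, then $s=D-3\eta$, and so
$$\|z\|\le3K\qquad\text{and}\qquad\|z-\hat X\|<s+\eta=D-2\eta\le\rho .$$
Let $\lambda$ be Lebesgue measure on $V$, scaled so that the unit ball has mass $1$. The points $z$ just considered form a set of measure $s^d$. By Fubini's theorem and (3.2),
$$\mathbb Es^d\le\int_{\{z\in V:\ \|z\|\le3K\}}\mathbb P(\|z-\hat X\|<\rho)\,\lambda(dz)\le(3K)^d\,\frac{\gamma k}{n}.$$
Since $d\ge2$, Jensen's inequality gives $\mathbb Es^2\le9K^2(\gamma k/n)^{2/d}$. Finally $D\le s+3\eta$, so
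$$\mathbb EB(r)^2\le2L^2\,\mathbb Es^2+18L^2\,\mathbb E\eta^2\le18L^2\left[K^2\Big(\frac{\gamma k}{n}\Big)^{2/d}+\mathbb E\eta^2\right].$$
Inserting this in (3.4) proves the theorem. ∎

## References

[1] Basdevant, A.-L., Coupier, D., Gouéré, J.-B. and Théret, M. (2026). The $K$-th nearest neighbor random walk on a Poisson point process gets trapped. arXiv:2606.11271.

[2] Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*. Springer.

[3] Cadre, B. and Dong, Q. (2010). Dimension reduction for regression estimation with nearest neighbor method. *Electron. J. Statist.* **4** 436–460.

[4] Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30** 455–474.

[5] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley.

[6] Forzani, L., Rodriguez, D. and Sued, M. (2023). Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. arXiv:2306.10537.

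[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

[8] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[9] Klock, T., Lanteri, A. and Vigogna, S. (2021). Estimating multi-index models with response-conditional least squares. *Electron. J. Statist.* **15** 589–629.

[10] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

[11] Liitiäinen, E., Lendasse, A. and Corona, F. (2008). Bounds on the mean power-weighted nearest neighbour distance. *Proc. R. Soc. A* **464** 2293–2301.

[12] Miller, G. L., Teng, S.-H., Thurston, W. and Vavasis, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. *J. ACM* **44** 1–29.

[13] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

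[14] Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. Ser. B* **64** 363–410.
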